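# Bearing-Based Leader-Follower Control with a Riccati Gain and No Excitation: An Angle-Bisector Law and a Sharp Threshold for Three-Agent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riccati-gain bearing controller of Bouazza, Tang, Berkane and Hamel for noise-free single integrators when the desired formation is static. A follower that senses only the leader, and starts off the desired line of sight, converges without collision to an explicit point. This point is the foot of an angle bisector in the metric of the initial gain, and its distance to the leader is less than twice the desired one. For three-agent chains with nonparallel desired edges and equal gain parameters, we find a threshold at $4/3$ for the first follower's ratio of final to desired distance. Below it, the second follower can settle. Above it, no initial state keeps the second follower's distance to the first both bounded and bounded away from zero. We also show that the bisector point governs the transient under weak excitation. Finally, an exponentially vanishing reference motion steers every collision-free solution to a static target, on any acyclic leader-follower graph, at a prescribed rate.

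## I. Introduction

Bearing-based formation control seeks to arrange a group of agents using only the directions in which they see one another. For static formations, bearing rigidity determines when these directions fix the shape [2]. Directed leader-follower designs have been developed on this basis [3], [4], and recent work steers formations away from configurations at which rigidity is lost [5]. With one leader, constant bearings do not fix the scale. In the leader-first follower design of [3], for instance, the first follower keeps its initial distance to the leader.

Persistence of excitation (PE) of the desired bearings removes this ambiguity and allows each follower to have a single neighbor [6], [7]. With fixed gains, however, the guaranteed rate deteriorates with the excitation level. Bouazza, Tang, Berkane and Hamel [1] therefore introduced a matrix gain, generated by a Riccati equation, whose convergence rate does not depend on that level. Their motivating case is a formation that is almost static.

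This raises a question that the PE analysis does not reach: *where does a follower go when the desired formation is exactly static?* Its own approach creates some parallax, and its gain grows without bound to exploit it. The follower thus corrects its distance, but it also extinguishes the signal that makes the correction possible.

In this paper, we answer the question and work out its consequences.

1. For a follower that senses only the leader and starts off the desired line, we give the limit in closed form (Theorem 1).
2. For three-agent chains with nonparallel desired edges, we identify the threshold beyond which the second follower cannot hold a separation (Theorem 2). The case of equality is left open.
3. For a follower of the leader whose reference oscillates with small amplitude $\varepsilon$, we show that the static limit persists until time $(2/\lambda)\log(1/\varepsilon)+O(1)$, where $\lambda$ is the gain parameter (Theorem 3).
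4. On any leader-follower graph, we give a vanishing reference motion under which collision-free solutions reach a static target in shape and scale (Theorem 4).

The gain in [1] is that of least squares with exponential forgetting, whose growth in unexcited directions is well known [8]. Incomplete learning in closed loop is also classical [9]. Krstić [10] used invariant manifolds to describe the limits of adaptive stabilizers without PE, and first integrals are a familiar tool for scalar adaptive regulators. Letting a probing signal fade slowly is an established idea as well; see [11] and its references. To our knowledge, the conserved quantities, the limit formula and the chain threshold obtained here are new.

Section II fixes notation, and Section III states the problem. Sections IV and V treat static formations on stars and chains. Section VI considers weak and vanishing excitation. Section VII gives examples, and Section VIII concludes.

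## II. Preliminaries

### A. Notation

We work in $\mathbb R^d$, $d\ge2$, with Euclidean norm $\|\cdot\|$. For $W\succ0$, let $\|x\|_W^2=x^\top Wx$. For a unit vector $y$, let $\pi_y=I-yy^\top$. If $y,y'$ are unit vectors, then
$$\|\pi_y-\pi_{y'}\|=\|\pi_yy'\|=\|\pi_{y'}y\|,\tag{1}$$
since each term is the sine of the angle between them.

### B. Bearing persistence of excitation

**Definition 1.** A matrix $Q(t)\succeq0$ is *PE with window $\delta>0$ and level $\mu>0$* if $\int_t^{t+\delta}Q\,d\tau\succeq\delta\mu I$ for all $t\ge0$.

### C. Sensing graphs

**Definition 2.** In a *leader-follower graph* on $\{1,\dots,n\}$, the leader $1$ has no neighbors, and each follower $i\ge2$ senses a nonempty set $\mathcal N_i\subseteq\{1,\dots,i-1\}$. The *depth* of an agent is the length of the longest directed path from it to the leader.

## III. Problem Description

Agent $i$ obeys $\dot p_i=v_i$ and has a $C^1$ reference $p_i^\star(t)$ with velocity $v_i^\star$. Put $\tilde p_i=p_i-p_i^\star$. The leader follows its reference, so $\tilde p_1=0$. For $j\in\mathcal N_i$, let $p_{ij}=p_i-p_j$ and $y_{ij}=p_{ij}/\|p_{ij}\|$. Starred quantities refer to the reference, whose edges are nonzero. The controller of [1] is
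$$v_i=v_i^\star+M_i\sum_{j\in\mathcal N_i}\pi_{y_{ij}}p_{ij}^\star,\qquad \dot M_i=\lambda_iM_i-M_iQ_iM_i,\tag{2}$$
where $Q_i=\sum_{j\in\mathcal N_i}\pi_{y_{ij}}$, $\lambda_i>0$ and $M_i(0)\succ0$. The sign in (2) is chosen so that, with our orientation of $p_{ij}$, the error equation is the one analyzed in [1].

The following result is recalled for comparison only.

**Proposition 1** ([1, Theorem 1], for $d=3$). *If every $Q_i^\star$ is PE and no collision occurs, then the relative position errors under (2) converge exponentially to zero.*

For a follower with one neighbor and a constant desired bearing, $Q_i^\star$ is a constant singular matrix, so Proposition 1 does not apply. Our problem is to describe the motion in this case and near it.

It is convenient to use $W_i=e^{\lambda_it}M_i^{-1}$, which satisfies
$$\dot W_i=e^{\lambda_it}Q_i,\qquad W_i(0)\preceq W_i(t)\preceq Ce^{\lambda_it}I.\tag{3}$$
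Velocities are therefore bounded on bounded time intervals, and a solution can end only when neighbors collide. We call a solution *complete* if it exists for all $t\ge0$.

**Lemma 1.** *Along (2),*
$$\frac{d}{dt}(W_i\tilde p_i)=e^{\lambda_it}\sum_{j\in\mathcal N_i}\pi_{y_{ij}}\tilde p_j,\tag{4}$$
$$\frac{d}{dt}\|\tilde p_i\|_{W_i}^2=e^{\lambda_it}\sum_{j\in\mathcal N_i}\left(\|\pi_{y_{ij}}\tilde p_j\|^2-\|\pi_{y_{ij}}p_{ij}^\star\|^2\right).\tag{5}$$

*Proof.* Since $\pi_{y_{ij}}p_{ij}=0$, we have $\pi_{y_{ij}}p_{ij}^\star=\pi_{y_{ij}}(\tilde p_j-\tilde p_i)$. Hence $W_i\dot{\tilde p}_i=e^{\lambda_it}\sum_j\pi_{y_{ij}}(\tilde p_j-\tilde p_i)$. Both identities follow from this and (3). ∎

For a follower of the leader, (4) is the identity used in [1].

## IV. Static Formations on Star Graphs

Consider a follower with $\mathcal N_i=\{1\}$ and constant $p^\star:=p_{i1}^\star$. Dropping indices, $p:=p_{i1}$ satisfies
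$$\dot p=e^{\lambda t}W^{-1}\pi_yp^\star,\qquad \dot W=e^{\lambda t}\pi_y.\tag{6}$$
A follower that starts on the line $\mathbb Rp^\star$ does not move. All other initial states are covered by the next theorem.

**Theorem 1** (Angle-bisector law). *Let $p(0)\notin\mathbb Rp^\star$, and set*
$$A=\|p(0)\|_{M(0)^{-1}},\qquad B=\|p(0)-2p^\star\|_{M(0)^{-1}}.$$
*Then the solution of (6) is complete, and*
$$\lim_{t\to\infty}p(t)=\rho\,p^\star,\qquad \rho=\frac{2A}{A+B}\in(0,2).\tag{7}$$

*Proof.* For any constant $k$, (6) and $\pi_yp=0$ give
$$\frac{d}{dt}\|p-kp^\star\|_W^2=k(k-2)\,e^{\lambda t}\|\pi_yp^\star\|^2 .$$
The choices $k=0$ and $k=2$ yield two conserved quantities:
$$\|p(t)\|_{W(t)}=A,\qquad \|p(t)-2p^\star\|_{W(t)}=B.\tag{8}$$
By (3), the first identity bounds $p$ and excludes a collision in finite time. By (4), $p-p^\star=W^{-1}c$ with $c$ constant. Since $W^{-1}\succ0$ is nonincreasing, $p(t)$ converges.

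By (8) and the triangle inequality, the nondecreasing function $\|p^\star\|_W$ has a finite limit $L$. Consequently $\int_0^\infty e^{\lambda t}\|\pi_yp^\star\|^2dt<\infty$.

Let $b=\pi_{y^\star}p$. By (1), $\|b\|=\|p\|\,\|\pi_yp^\star\|/\|p^\star\|$, so $\int_0^\infty e^{\lambda t}\|b\|^2dt<\infty$. By (3), there are times $t_m\to\infty$ at which $\|b\|_W\to0$. The limit of $p$ is therefore $\rho p^\star$ for some real $\rho$. Evaluating (8) along $t_m$ gives
$$A=|\rho|L,\qquad B=|\rho-2|L .$$

If $\rho\notin(0,2)$, then $|A-B|=2L\ge\|2p^\star\|_{W(0)}$. This contradicts the triangle inequality at $t=0$, which is strict because $p(0)\notin\mathbb Rp^\star$. Hence $\rho\in(0,2)$ and $A+B=2L$, which proves (7). ∎

**Remark 1.** Consider the triangle formed by the follower's initial position, the leader, and the leader's mirror image through the target. The limit divides the side $[0,2p^\star]$ in the ratio $A:B$. It is thus the foot of the bisector of the angle at the follower, in the metric $M(0)^{-1}$. It depends neither on $\lambda$ nor on the size of $M(0)$, and every $\rho\in(0,2)$ occurs.

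**Remark 2.** A fixed scalar gain preserves $\|p\|$, so its final distance can be arbitrarily large. In contrast, with $\tilde p(0)=p(0)-p^\star$ and norms taken in $M(0)^{-1}$, the triangle inequality gives
$$|\rho-1|=\frac{|A-B|}{A+B}\le\min\left\{\frac{\|\tilde p(0)\|}{\|p^\star\|},\frac{\|p^\star\|}{\|\tilde p(0)\|}\right\}.$$
Very distant starts therefore end near the target. The target is reached exactly if and only if $\tilde p(0)^\top M(0)^{-1}p^\star=0$.

The same ratio determines the speed of convergence. The proof is in the Appendix.

**Proposition 2.** *In the setting of Theorem 1, $\dot p\to0$, and $e^{\lambda t/\rho}\pi_{y^\star}p(t)$ has a nonzero limit. If $\rho\le1$, then $p-\rho p^\star=O(e^{-\nu t})$ for every $\nu<\lambda$. If $\rho>1$, there is $\gamma>0$ such that*
$$e^{\sigma t}\big(p(t)-\rho p^\star\big)\to\gamma p^\star,\qquad \sigma=\lambda\Big(\frac2\rho-1\Big)=\lambda\frac BA .\tag{9}$$

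Thus the bearing always settles at a rate above $\lambda/2$, whereas the distance can settle arbitrarily slowly. This slow motion acts on the next agent in a chain.

## V. Static Formations on Chains

**Theorem 2.** *Let $\mathcal N_2=\{1\}$ and $\mathcal N_3=\{2\}$. Let the reference be static, with $p_{21}^\star$ and $p_{32}^\star$ not parallel. Suppose $p_{21}(0)\notin\mathbb Rp_{21}^\star$, let $\rho_2$ be the ratio (7) of agent 2, and put*
$$\rho_c=\frac{4\lambda_2}{2\lambda_2+\lambda_3}.$$

*(i) Suppose $\lambda_3<2\lambda_2$ and $\rho_2<\rho_c$. Then $p_{32}$ converges to a multiple of $p_{32}^\star$ on every complete solution. For a nonempty open set of $(p_3(0),M_3(0))$, the solution is complete and this multiple is positive.*

*(ii) Suppose $\rho_2>\max\{1,\rho_c\}$. Then, for every $(p_3(0),M_3(0))$, the maximal solution satisfies*
$$\inf_t\|p_{32}(t)\|=0\quad\text{or}\quad\sup_t\|p_{32}(t)\|=\infty .$$

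*For $\lambda_2=\lambda_3$, the threshold is $\rho_c=4/3$.*

*Proof.* Write $p=p_{32}$, $p^\star=p_{32}^\star$, $\lambda=\lambda_3$, $W=W_3$ and $P=M_3^{-1}$. After a rotation and a scaling, $p^\star=(1,0)\in\mathbb R\times\mathbb R^{d-1}$. We use the quantities $r,b,\theta,\alpha,\beta,D,\bar\theta,S,\Pi$ of Lemma 3 in the Appendix. Let
$$\xi=p_2-p_2(\infty),\qquad x=p_3-p_2(\infty)-p^\star=p-p^\star+\xi .$$
The law of agent 3 involves the reference only through $p^\star$. Lemma 1 therefore applies with $\xi$ and $x$ in place of $\tilde p_2$ and $\tilde p_3$, and gives
$$\frac{d}{dt}(Wx)=e^{\lambda t}\pi_y\xi,\qquad \frac{d}{dt}\left(\|x\|_W^2+\|p^\star\|_W^2\right)=e^{\lambda t}\|\pi_y\xi\|^2.\tag{10}$$
Note that $\lambda_2(2/\rho_c-1)=\lambda/2$.

*(i)* Proposition 2 gives $J:=\int_0^\infty e^{\lambda t}\|\xi\|^2dt<\infty$. On a complete solution, (10) shows that $\|x\|_W$ is bounded and that $e^{\lambda t}\alpha=\|p^\star\|_W^2$ increases to a finite limit. In particular, $x$ is bounded. Lemma 3(a),(b) then gives $\beta=o(e^{-\lambda t/2})$ and $x_\perp=O(e^{-\lambda t/2})$.

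The function
$$p^{\star\top}Wx=e^{\lambda t}(\alpha x_\parallel-\beta^\top x_\perp)$$
has derivative $e^{\lambda t}(\pi_yp^\star)^\top\xi$, which is integrable by the Cauchy–Schwarz inequality. Hence $x_\parallel$ converges, and $p$ tends to a multiple of $p^\star$.

To obtain the open set, choose $T$ with $\|\xi(t)\|<1/4$ for $t\ge T$. Choose $\|x(0)\|<1/4$ so that $p_3(0)$ is not on the arc $p_2([0,T])$, and take $W(0)=KI$ with $K$ large. On $[0,T]$ we have $\|v_3\|\le e^{\lambda T}/K$, so no collision occurs there. Moreover, (5) gives
$$\|x(t)\|^2\le\frac{\|x(0)\|_{W(0)}^2+J}{\lambda_{\min}(W(0))}<\frac1{16}.$$
Thus $\|p-p^\star\|<1/2$ for $t\ge T$. These strict bounds persist under small changes of $x(0)$ and $W(0)$.

*(ii)* Suppose that $\|p\|$ is bounded and bounded away from zero. The solution is then complete. By Proposition 2,
$$\xi=e^{-\sigma t}(z+o(1)),\qquad \dot\xi\to0,\qquad \kappa:=\lambda-2\sigma>0 .$$
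Here $z$ is a nonzero multiple of $p_{21}^\star$, so $z_\perp\neq0$.

*Step 1: rescaling.* By (10), $\alpha$ and $\|x\|_P^2$ are $O(e^{-2\sigma t})$. Lemma 3(a),(b) gives $D\to I/\lambda$ and $S=O(e^{-2\sigma t})$. It also shows that $\bar\theta$, $x_\perp$, and hence $b$, are $O(e^{-\sigma t})$. Thus $r$ is eventually bounded away from zero, and $\theta=O(e^{-\sigma t})$. For large $t$, the variables
$$\eta=e^{\sigma t}\bar\theta,\qquad \phi=e^{\sigma t}(\theta-\bar\theta),\qquad s=e^{2\sigma t}S$$
are therefore bounded. By Lemma 3(c),
$$\dot\eta=\sigma\eta+\lambda\phi+o(1),\qquad \dot s=-\kappa s+\phi^\top\Pi\phi,\qquad \dot r=\frac{\phi^\top(\phi+\eta)}{(1+\|\theta\|^2)s}+o(1),\tag{11}$$
where $\Pi\to I$.

*Step 2: a constraint.* Integrate the first identity in (10) and use $\pi_y\to\pi_{y^\star}$. This gives
$$(Px)_\perp=e^{-\sigma t}\Big(\frac{z_\perp}{\lambda-\sigma}+o(1)\Big).$$
On the other hand, Lemma 3(a) gives
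$$(Px)_\perp=D\big(r(\theta-\bar\theta)+\bar\theta+\xi_\perp-\xi_\parallel\bar\theta\big).$$
Comparing the two expressions, we obtain
$$r\phi+\eta=\zeta+o(1),\qquad \zeta:=\frac{\sigma z_\perp}{\lambda-\sigma}\ne0.\tag{12}$$

*Step 3: compactness.* By (11) and (12), $\dot\eta=\sigma\zeta+(\lambda-\sigma r)\phi+o(1)$. Since $\eta$ and $r$ are bounded, there is $T$ such that $\int_{t-T}^t\|\phi\|\,d\tau\ge1$ for all large $t$. The equation for $s$ then gives $s(t)\ge e^{-\kappa T}/(2T)$ for large $t$.

Put $u=\zeta-\eta$. The trajectory $(u,s,r)$ eventually stays in a compact subset of $\{s>0,\ r\ne0\}$. Up to terms that tend to zero, it solves
$$\dot u=\Big(\sigma-\frac\lambda r\Big)u-\sigma\zeta,\qquad \dot s=-\kappa s+\frac{\|u\|^2}{r^2},\qquad \dot r=\frac{u^\top}{sr}\Big(\frac ur+\zeta-u\Big).\tag{13}$$
Its $\omega$-limit set is consequently a nonempty compact invariant set of (13). This is the standard property of asymptotically autonomous systems [12], obtained by applying the Arzelà–Ascoli theorem to time translates. Lemma 4 in the Appendix shows that no such set exists, a contradiction. ∎

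**Remark 3.** For any $\lambda_2,\lambda_3$, case (ii) holds on a nonempty open set of initial positions of agent 2. No tuning of these parameters removes it. The failure is caused by the time-varying gain: with fixed scalar gains, $\|p_{32}\|$ changes by at most the finite path length of agent 2.

## VI. Weak and Vanishing Excitation

We now allow the reference to move. Suppose its edge lengths are at least $\ell>0$, and define
$$W_i^\star(t)=W_i(0)+\int_0^te^{\lambda_i\tau}Q_i^\star\,d\tau,\qquad \omega_i=\lambda_{\min}(W_i^\star),$$
$$E_i(t)=\|\tilde p_i(0)\|_{W_i(0)}^2+\int_0^te^{\lambda_i\tau}\sum_{j\in\mathcal N_i}\|\tilde p_j\|^2d\tau .$$
The next lemma replaces the measured bearings by the desired ones.

**Lemma 2.** *Along (2),*
$$\frac{\|\tilde p_i\|^2}{1+\|\tilde p_i\|^2/\ell^2}\le\frac{E_i}{\omega_i},\qquad \sqrt{\lambda_{\min}(W_i)}\ge\sqrt{\omega_i}-\frac{\sqrt{E_i}}{\ell}.\tag{14}$$

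*Proof.* Let $F=\int_0^te^{\lambda_i\tau}\sum_j\|\pi_{y_{ij}}p_{ij}^\star\|^2d\tau$. By (5), $\|\tilde p_i\|_{W_i}^2+F\le E_i$. By (1) and Minkowski's inequality, every vector $z$ satisfies
$$\sqrt{\omega_i}\,\|z\|\le\|z\|_{W_i^\star}\le\|z\|_{W_i}+\|z\|\sqrt F/\ell .$$
This gives the second bound. For the first, take $z=\tilde p_i(t)$ and apply the Cauchy–Schwarz inequality to the last sum. ∎

We first show that the static limit is visible in quasi-static formations.

**Theorem 3.** *Fix $p^\star$, $p(0)$ and $M(0)$ as in Theorem 1. Replace $p^\star$ by references satisfying $\sup_t\|p_\varepsilon^\star(t)-p^\star\|\le\varepsilon$, and assume that the resulting solutions $p_\varepsilon$ are complete. Let $t_\varepsilon\to\infty$ as $\varepsilon\to0$.*

*(i) If $\varepsilon^2e^{\lambda t_\varepsilon}\to0$, then $p_\varepsilon(t_\varepsilon)\to\rho p^\star$.*

*(ii) If $\varepsilon^2e^{\lambda t_\varepsilon}\to\infty$, and $\pi_{y_\varepsilon^\star}$ is PE with a fixed window $\delta$ and level $c_0\varepsilon^2$ for a fixed $c_0>0$, then $p_\varepsilon(t_\varepsilon)\to p^\star$.*

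*Proof.* In case (ii), $\omega(t_\varepsilon)\ge\delta c_0\varepsilon^2e^{\lambda(t_\varepsilon-\delta)}\to\infty$, while $E$ stays bounded. The claim follows from (14).

For (i), let $x=p_\varepsilon-p_\varepsilon^\star$. By (4), $x=W^{-1}c_\varepsilon$ with $c_\varepsilon$ constant in time. By (5), the function $\|x\|_W^2+\|p^\star\|_W^2$ changes on $[0,t]$ by
$$\int_0^te^{\lambda\tau}\|\pi_yp^\star\|^2d\tau-\int_0^te^{\lambda\tau}\|\pi_yp_\varepsilon^\star\|^2d\tau .$$
The second integral is at most $\|x(0)\|_{W(0)}^2$. For $t\le t_\varepsilon$, the square roots of the two integrals differ by at most $\varepsilon e^{\lambda t_\varepsilon/2}/\sqrt\lambda\to0$. The change is therefore $o(1)$.

Since $p^{\star\top}Wx$ is constant, at $t_\varepsilon$ we have $\|x+p^\star\|_W=A+o(1)$ and $\|x-p^\star\|_W=B+o(1)$. The triangle inequality gives
$$\|x(t_\varepsilon)\|_{W(t_\varepsilon)}\ge|A-B|/2-o(1).\tag{15}$$

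In the static solution, $\|x\|_W$ decreases to $|\rho-1|L=|A-B|/2$, by the proof of Theorem 1. Given $\chi>0$, continuous dependence on a bounded time interval thus provides $T$ such that, for small $\varepsilon$,
$$\|x(T)\|_{W(T)}^2<(A-B)^2/4+\chi,\qquad \|x(T)-(\rho-1)p^\star\|<\chi .$$
Put $N=W(T)^{-1}-W(t_\varepsilon)^{-1}$, so that $0\preceq N\preceq M(0)$. By (15),
$$\|x(T)-x(t_\varepsilon)\|^2=\|Nc_\varepsilon\|^2\le\|M(0)\|\,c_\varepsilon^\top Nc_\varepsilon\le\|M(0)\|(\chi+o(1)).$$
As $\chi$ is arbitrary, (i) follows. ∎

A reference that oscillates sinusoidally along an arc of amplitude $\varepsilon$ meets the PE hypothesis in (ii). When $\rho\ne1$, the follower then waits at the bisector point and moves to its target at time $(2/\lambda)\log(1/\varepsilon)+O(1)$. The excitation level, absent from the rate in [1], reappears as this delay.

Lemma 2 also shows how to avoid both the scale error and the chain failure without sustained motion.

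**Theorem 4.** *Consider a leader-follower graph of maximal depth $h$, a static target $p^\circ$ with nonzero edges, and a rate $\nu>0$. Let $\Omega$ be a skew-symmetric matrix such that each follower $i$ has a neighbor $j$ with $\Omega p_{ij}^\circ\ne0$. Apply (2) with*
$$p_i^\star(t)=p_i^\circ+e^{-\nu t}\Omega(p_i^\circ-p_1^\circ),\qquad \lambda_i=\lambda\ge2(h+3)\nu .$$
*Then, on every complete solution, $p_i-p_i^\circ$ and $v_i$ are $O(e^{-\nu t})$ for all $i$.*

*Proof.* Since $\Omega p_{ij}^\circ\perp p_{ij}^\circ$, we have $\|p_{ij}^\star\|\ge\|p_{ij}^\circ\|$, so Lemma 2 applies.

On the selected edge, $y_{ij}^\star$ moves in a fixed plane with polar angle $\arctan(ke^{-\nu t})$, where $k>0$. For $t\ge1$ and $\tau\in[t-1,t-\frac12]$, the angle between $y_{ij}^\star(\tau)$ and $y_{ij}^\star(\tau+\frac12)$ is acute and at least $c_1e^{-\nu t}$, with $c_1>0$. Since $\pi_y+\pi_{y'}\succeq(1-|y^\top y'|)I$, integration over $\tau$ gives
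$$\omega_i(t)\ge c_2e^{(\lambda-2\nu)t},\qquad c_2>0 .$$

We show by induction on the depth $h_i$ that
$$E_i=O\big(e^{2(h_i-1)\nu t}\big),\qquad \tilde p_i=O\big(e^{-(\lambda/2-h_i\nu)t}\big).$$
For $h_i=1$, $E_i$ is constant. For $h_i\ge2$, all neighbors have smaller depth, and the bound on $E_i$ follows from the induction hypothesis. In both cases $E_i/\omega_i=O(e^{-(\lambda-2h_i\nu)t})\to0$, and (14) gives the bound on $\tilde p_i$.

The second inequality in (14) now yields $\|M_i\|=O(e^{2\nu t})$. Therefore
$$v_i-v_i^\star=M_i\sum_j\pi_{y_{ij}}(\tilde p_j-\tilde p_i)=O\big(e^{-(\lambda/2-(h+2)\nu)t}\big)=O(e^{-\nu t}).$$
Since $p_i^\star-p_i^\circ$ and $v_i^\star$ are also $O(e^{-\nu t})$, the result follows. ∎

**Remark 4.** Almost every skew-symmetric $\Omega$ is admissible, however small its norm. Each reference is a straight segment, one bearing per follower suffices, and no communication is used. The velocities vanish, but the gain of a single-neighbor follower is unbounded. We make no claim of robustness to measurement noise.

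## VII. Examples

Take $d=2$, $p_{21}^\star=(6,0)$, $M_2(0)=I$ and $\lambda_2=\lambda_3$, with $p_{32}^\star$ not parallel to $p_{21}^\star$. The entries below are exact values from Theorems 1 and 2. The ratios compare the final distance of agent 2 with the desired one.

| $p_{21}(0)$ | $(A,B)$ | Fixed-gain ratio | Riccati ratio $\rho_2$ | Agent 3 |
|---|---|---|---|---|
| $(0,5)$ | $(5,13)$ | $5/6$ | $5/9$ | can settle |
| $(6,8)$ | $(10,10)$ | $5/3$ | $1$ | can settle |
| $(12,35)$ | $(37,35)$ | $37/6$ | $37/36$ | can settle |
| $(12,9)$ | $(15,9)$ | $5/2$ | $5/4$ | can settle |
| $(12,5)$ | $(13,5)$ | $13/6$ | $13/9$ | cannot hold a separation |

The first row shows that the Riccati gain can also worsen the scale. In the last three rows, the final error grows as the initial error shrinks.

For equal parameters and $M_2(0)$ proportional to $I$, case (ii) of Theorem 2 reads $A>2B$. This region is the open ball with center $\frac83p_{21}^\star$ and radius $\frac43\|p_{21}^\star\|$, with the desired line removed.

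## VIII. Conclusions

We described the Riccati-gain bearing controller for single integrators in the absence of excitation. Two conserved quantities determine the limit of a follower that senses only the leader. That limit fixes its convergence rates and, away from one threshold value, decides whether the next agent in a bent chain can hold a separation. It also gives the plateau observed under weak excitation. A vanishing reference motion restores the desired shape and scale on collision-free solutions.

The threshold case $\rho_2=\rho_c$, the choice between the two alternatives in Theorem 2(ii), and the corresponding questions for double integrators remain open.

## Appendix

Consider a follower with one neighbor and constant $p^\star=(1,0)\in\mathbb R\times\mathbb R^{d-1}$. Write vectors as $x=(x_\parallel,x_\perp)$, and set $p=(r,b)$ and
$$P=M^{-1}=\begin{bmatrix}\alpha&-\beta^\top\\-\beta&D\end{bmatrix},\qquad \bar\theta=D^{-1}\beta,\qquad S=\alpha-\beta^\top D^{-1}\beta>0 .$$
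When $r\neq0$, let $\theta=b/r$ and $\Pi=I-\theta\theta^\top/(1+\|\theta\|^2)$.

**Lemma 3.**

*(a) For every $x$, $(Px)_\perp=D(x_\perp-x_\parallel\bar\theta)$ and $\|x\|_P^2=Sx_\parallel^2+\|x_\perp-x_\parallel\bar\theta\|_D^2$.*

*(b) $D=I/\lambda+O(e^{-\lambda t}+\sqrt\alpha)$. If $e^{\lambda t}\alpha$ is bounded on $[0,\infty)$, then $\beta$ and $\bar\theta$ are $o(e^{-\lambda t/2})$.*

*(c) When $r\ne0$,*
$$\dot{\bar\theta}=D^{-1}\Pi(\theta-\bar\theta),\qquad \dot S=-\lambda S+(\theta-\bar\theta)^\top\Pi(\theta-\bar\theta),$$
$$M\pi_yp^\star=\frac1{1+\|\theta\|^2}\left[\frac{\theta^\top(\theta-\bar\theta)}S(1,\bar\theta)-(0,D^{-1}\theta)\right].$$

*Proof.* Part (a) is a direct computation.

For (b), use $P=e^{-\lambda t}P(0)+\int_0^te^{-\lambda(t-\tau)}\pi_y\,d\tau$. By (1) and the Cauchy–Schwarz inequality,
$$\int_0^te^{-\lambda(t-\tau)}\|\pi_y-\pi_{y^\star}\|\,d\tau\le\sqrt{\alpha/\lambda},$$
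which gives the first claim. If $e^{\lambda t}\alpha$ is bounded, then $g=e^{\lambda t/2}\|\pi_yp^\star\|$ is square integrable. Hence
$$e^{\lambda t/2}\|\beta\|\le e^{-\lambda t/2}\|\beta(0)\|+\int_0^te^{-\lambda(t-\tau)/2}g(\tau)\,d\tau\to0 .$$

For (c), let $m=(1,\bar\theta)$, so that $Pm=(S,0)$. Differentiate this identity, using $\dot P=-\lambda P+\pi_y$ and $\pi_ym=\pi_y(0,\bar\theta-\theta)$. The lower right block of $\pi_y$ is $\Pi$. The lower component of the resulting equation gives $\dot{\bar\theta}$, and its inner product with $m$ gives $\dot S$. The last formula follows from
$$M=\frac{mm^\top}S+\operatorname{blkdiag}(0,D^{-1}),\qquad \pi_yp^\star=\frac{(\|\theta\|^2,-\theta)}{1+\|\theta\|^2}.\qquad∎$$

*Proof of Proposition 2.* Normalize $p^\star=(1,0)$. By the proof of Theorem 1, $r\to\rho>0$ and $e^{\lambda t}\alpha$ is bounded. By Lemma 3(c), $e^{\lambda t}S$ is eventually nondecreasing. It is at most $e^{\lambda t}\alpha$, so it has a limit $S_\infty\in(0,\infty)$.

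Lemma 3(b) gives $\bar\theta=o(e^{-\lambda t/2})$ and $D^{-1}=\lambda I+O(e^{-\lambda t/2})$. The lower component of $P(p-p^\star)=e^{-\lambda t}c$ then gives $\theta=o(e^{-\lambda t/2})$. By Lemma 3(c),
$$\dot b=\frac1{r(1+\|\theta\|^2)}\left[\frac{\bar\theta(\theta-\bar\theta)^\top}S-D^{-1}\right]b=:-\Big(\frac\lambda\rho I+\Delta(t)\Big)b,\qquad \Delta\to0 .$$

Fix any $\nu$ with $\lambda/2<\nu<\min\{\lambda,\lambda/\rho\}$, which is possible because $\rho<2$. The last equation gives $\theta=O(e^{-\nu t})$. The equation $\dot{\bar\theta}=(\lambda I+o(1))(\theta-\bar\theta)$ then gives $\bar\theta=O(e^{-\nu t})$. Consequently
$$\dot r=\frac{\theta^\top(\theta-\bar\theta)}{(1+\|\theta\|^2)S}=O\big(e^{-(2\nu-\lambda)t}\big).\tag{16}$$
This proves $\dot p\to0$. When $\rho\le1$, letting $\nu$ approach $\lambda$ gives the stated bound.

In all cases, $\Delta$ now decays exponentially and is integrable. Also $b$ never vanishes, since $\{b=0\}$ is invariant in both time directions. Hence $e^{\lambda t/\rho}b$ has a nonzero limit, and $e^{\lambda t/\rho}\theta\to\theta_\infty\ne0$.

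If $\rho>1$, the equation for $\bar\theta$ gives $e^{\lambda t/\rho}\bar\theta\to\rho\theta_\infty/(\rho-1)$. Substituting in (16), we get
$$e^{\sigma t}\dot r\to-\frac{\|\theta_\infty\|^2}{(\rho-1)S_\infty}.$$
Since $\sigma<\lambda/\rho$, we also have $e^{\sigma t}b\to0$. Integration yields (9). ∎

**Lemma 4.** *If $0<\sigma<\lambda$ and $\zeta\ne0$, system (13) has no nonempty compact invariant subset of $\{s>0,\ r\ne0\}$.*

*Proof.* Such a set would contain a minimal compact invariant set $\mathcal K$. At an extremum over $\mathcal K$ of a smooth function, the derivative of that function along the flow vanishes.

Let $u'$ be the component of $u$ orthogonal to $\zeta$. It satisfies $\dot u'=(\sigma-\lambda/r)u'$. By minimality, it vanishes either everywhere or nowhere on $\mathcal K$. In the second case,
$$\frac d{dt}\frac{\zeta^\top u}{\|u'\|}=-\frac{\sigma\|\zeta\|^2}{\|u'\|}<0$$
throughout $\mathcal K$, which is impossible at an extremum. Thus $u=w\zeta$ on $\mathcal K$, with $w$ scalar and
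$$\dot w=(\sigma-\lambda/r)w-\sigma .$$

At $w=0$ we have $\dot w<0$. The closed set $\mathcal K\cap\{w\le0\}$ is therefore forward invariant, so it is either empty or all of $\mathcal K$. In the latter case, a zero of $w$ would be a maximum with nonzero derivative. Hence $w\ne0$ on $\mathcal K$.

At a point of $\mathcal K$ that minimizes $|w|$, we have $\dot w=0$ and $w\ddot w\ge0$. The first condition means $\zeta-u=-(\lambda/\sigma)u/r$. At this point, therefore,
$$\dot r=\Big(1-\frac\lambda\sigma\Big)\frac{\|u\|^2}{sr^2}<0,\qquad w\ddot w=\frac{\lambda w^2\dot r}{r^2}<0,$$
a contradiction. ∎
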